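\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newcommand{\x}{{\times}}

\title{Online bin stretching lower bounds: Proofs by hand\\
for 6 and 7 bins, and the bound $7/5$ for at least 32 bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online bin stretching, items known to fit into $m$ unit bins are assigned
one at a time to $m$ bins, and the largest load is to be minimized. Lhomme,
Romane, Catusse and Brauner showed by computer search that no deterministic
algorithm guarantees a load below $15/11$ for $m=6$, $7$ or $8$.

We prove this bound for $m=6$ and $m=7$ without a computer. The proofs are
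short and rest on one elementary comparison between online and offline loads.
We do not obtain such a proof for $m=8$, so only two of the three cases of their
theorem are recovered. A separate counting argument gives the larger lower bound
$7/5$ for every $m\geq 32$ and for a few smaller values, starting with $m=20$.
To our knowledge, the best previous bound for these values was $4/3$.
\end{abstract}

\section*{Introduction}

An online algorithm has to commit to each decision before it sees the rest of
its input. In \emph{online bin stretching}, a problem due to Azar and
Regev~\cite{AR}, it puts arriving items into $m$ bins. It is promised that the
whole input could be packed into $m$ bins of size~1, and it is judged by the
load of its fullest bin.

The promise does not prevent mistakes. Take two bins and two items of size
$1/3$. If they are separated, an item of size 1 may follow. If they are put
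together, two items of size $2/3$ may follow. Some bin reaches $4/3$ in both
cases.

Better lower bounds have so far come from computers. Gabay, Brauner and
Kotov~\cite{GBK} searched the game between the algorithm and an adversary who
chooses the items. B\"ohm and Simon~\cite{BS} extended the search to more bins.
Lhomme, Romane, Catusse and Brauner~\cite{LRCB} accelerated it and obtained the
bound $15/11$ for 6, 7 and 8 bins. We know of no other proof of that theorem.
To check it, one must run a program.

This paper gives proofs for 6 and 7 bins that can be checked by hand, and that
use no result of~\cite{LRCB}. \textbf{The case of 8 bins is not proved here} and
still depends on their computation.

Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:tool} reviews
earlier work and presents the comparison that replaces the search. It is applied
to 7 bins in Section~\ref{sec:seven} and to 6 bins in Section~\ref{sec:six}.
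Section~\ref{sec:many}, which can be read independently, proves the bound $7/5$
when $\lfloor m/4\rfloor>\lceil m/5\rceil$. The theorems are collected in
Section~\ref{sec:results}.

\section{Online bin stretching}\label{sec:def}

We scale the offline bins to a convenient size $g$.

\begin{definition}[Instance and arrangement]
An \emph{arrangement} of a finite sequence of positive numbers, called items, is
a distribution of the items over $m$ bins with every load at most $g$. A
sequence that has an arrangement is an \emph{instance}.
\end{definition}

\begin{definition}[Optimal stretching factor]
An \emph{algorithm} deterministically assigns each item to one of $m$ bins,
without knowledge of the later items. Its \emph{stretching factor} is the
supremum, over all instances, of its largest load divided by $g$. The infimum of
the stretching factors of all algorithms is denoted by $s^*(m)$.
\end{definition}

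Call an algorithm \emph{$t$-safe} if all its loads stay strictly below $t$ on
every instance. If no algorithm is $t$-safe, then $s^*(m)\geq t/g$.

We write $b_1\geq\dots\geq b_m$ for the current loads of the algorithm. An
arrangement is written with one pair of brackets per nonempty bin, and exponents
denote repetition. Thus $[2^5,1]\ 3\x[2]$ has one bin with five items of size~2
and one of size~1, and three bins with one item of size~2 each.

\section{Finding lower bounds without a search}\label{sec:tool}

The following bounds are the closest to ours.
\begin{itemize}
\item The lower bound $4/3$ holds for all $m\geq2$~\cite{AR} and is tight for
$m=2$~\cite{KKST}. It is the value recorded for all $m\geq 9$ in~\cite{BLSSS}.
\item Computer searches give the lower bound $19/14$ for
$3\leq m\leq 8$~\cite{GBK,BS}, improved to $56/41$ for $m=3$~\cite{BS} and to
$15/11$ for $m=6,7,8$~\cite{LRCB}.
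\item The upper bound $3/2$ holds for all $m$~\cite{BSSV}, and $139/93$ holds
for $m\geq 60000$~\cite{BLSSS}.
\end{itemize}

Until the end of Section~\ref{sec:six}, we take $g=11$ and fix a $15$-safe
algorithm, with the aim of reaching a contradiction.

Suppose that six items of size 2 have been sent to six bins. Six items of size 9
could follow. Each would need a bin of its own, so no current load can be 6 or
more. The same reasoning applies to the gaps left by any arrangement.

\begin{property}[Comparison]\label{prop:cmp}
Let $o_1\geq\dots\geq o_m$ be the loads of an arrangement of the items sent so
far, and let $i<m$. Then
\[
o_i+o_{i+1}\leq 7+b_m \quad\Longrightarrow\quad b_i<o_i+4 .
\]
\end{property}

\begin{proof}
If $o_i=11$, this follows from safety. Otherwise, continue the instance with the
items $11-o_i,\dots,11-o_m$. Any two of them add up to at least
$22-o_i-o_{i+1}\geq 15-b_m$, so they go into $m-i+1$ different bins. One of
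these is among the $i$ fullest bins. Hence $b_i+11-o_i<15$.
\end{proof}

The idea of threatening with large items is not new. It underlies the bound
$4/3$, the large item heuristic of~\cite{BS} and the threat invariant
of~\cite{BLSSS}. Our use of items of size 4 against a threat of items of size 7
parallels the five/nine heuristic of~\cite{BS}. What we add is a choice of
inputs for which a few such threats decide the whole game.

Below, ``an arrangement gives $b_i<c$'' always refers to
Property~\ref{prop:cmp}. Its hypothesis is automatic when $o_i+o_{i+1}\leq7$.
When this sum is 8, 9 or 10, it requires $b_m\geq1$, $2$ or $3$, respectively.
Deleting or shrinking items does not increase any $o_i$, so one arrangement may
serve for several positions.

A bin of the algorithm is \emph{blocked} if its load is at least 4. When the
items fit into $j\leq m-2$ bins, Property~\ref{prop:cmp} gives $b_{j+1}<4$: at
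most $j$ bins are blocked. Looking one item ahead can improve this.

\begin{property}\label{prop:one}
Let $m\geq4$. Suppose that the items sent fit into $m-1$ bins of size $3$, and
that together with one more item of size $4$ they fit into two bins of size
$11$. Then $b_1<7$ and at most one bin is blocked.
\end{property}

\begin{proof}
The first arrangement gives $b_1<7$. If two bins are blocked, send a 4. The
second arrangement gives $b_3<4$, so this item joins a blocked bin and
$b_1\geq8$. But the first arrangement, with the additional bin $[4]$, gives
$b_1<8$.
\end{proof}

\section{Playing with 7 bins}\label{sec:seven}

The adversary starts with items of size 1. If the algorithm groups them, items
of size 2 force it to use all its bins. If it spreads them, items of size 3 do
so. Once no bin is empty, the comparison applies to more arrangements.

\begin{property}\label{prop:seven}
For $m=7$ and $g=11$, no algorithm is $15$-safe.
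\end{property}

\begin{proof}
Send six items of size 1. The number of odd loads is then even.

\medskip\noindent\textbf{Case 1: at most two loads are odd.}
We send only items of size 2, so this remains true. After eight of them the
total size is 22, and
\[
\begin{array}{lcl}
{}[2,2]\ \ 6\x[2,1] &\text{gives}& b_1<8,\\
{}[2^5,1]\ \ 3\x[2]\ \ 2\x[1,1]\ \ [1] &\text{gives}& b_2<6,\\
{}[2^5,1]\ \ [2^3,1^5] &\text{gives}& b_3<4.
\end{array}
\]
Rounded down to even numbers, the six largest loads sum to at most
$6+4+4\cdot2=18$. Their true sum is thus at most 20, and $b_7\geq2$. Send three
more items of size 2, for a total of 28. Now
\[
\begin{array}{lcl}
5\x[2,2]\ \ [2,1,1]\ \ [1^4] &\text{gives}& b_1<8,\\
{}[2^5,1]\ \ [2^3,1^5]\ \ 3\x[2] &\text{gives}& b_3<6,\\
{}[2^5,1]\ \ [2^3,1^5]\ \ [2^3] &\text{gives}& b_4<4.
\end{array}
\]
The total load is at most $(6+6+4+4\cdot2)+2=26$, a contradiction.

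\medskip\noindent\textbf{Case 2: at least four loads are odd.}
The loads are $(3,1^3,0^3)$, $(2,1^4,0^2)$ or $(1^6,0)$. Send four items of
size~3. Property~\ref{prop:one} applies, thanks to
\begin{equation}\label{eq:two}
4\x[3]\ \ 2\x[1^3]\qquad\text{and}\qquad [4,3,3,1]\ \ [3,3,1^5].
\end{equation}
Since $b_1<7$, each 3 enters an empty bin or blocks a new bin, and the latter
happens at most once. So three bins were empty, and the loads are now
\[
(4,3^4,1,1)\qquad\text{or}\qquad(6,3^3,1^3).
\]
In particular $b_7\geq1$. Apart from a final 5, the items still to be sent are
obtained from $4,3,3$ or from $4,4,2$ by deleting or shrinking items. Until that
5, the following arrangements give two bounds:
\[
\begin{array}{c|l|l}
 & \text{with }4,3,3 & \text{with }4,4,2\\ \hline
b_1<8 & [4]\ \ 6\x[3,1] & 2\x[4]\ \ 4\x[3,1]\ \ [2,1,1]\\
b_2<7 & [4,3,3,1]\ \ 4\x[3]\ \ [1^3]\ \ [1,1]
      & [4,4,3]\ \ 3\x[3]\ \ [2,1]\ \ [1^3]\ \ [1,1]
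\end{array}
\]
Moreover, $b_4<4$ holds to the very end. Indeed, the next item is a 4, which
fits in the two full bins of~\eqref{eq:two}, and all later items total at
most~11.

Send this 4. As $b_1<8$, it goes on a load of 3 or 1, which leaves three cases.
\begin{itemize}
\item \emph{It goes on a 3.} Then $b_1=7$ and two bins are blocked. Send $3,3$.
As $b_1<8$ and $b_2<7$, each of them blocks a new bin. This contradicts $b_4<4$.

\item \emph{The loads become $(6,5,3^3,1,1)$.} Send a 4. As $b_1<8$, we get
$b_3\geq5$. But $[4,4,3]\ [3^3,1,1]\ 4\x[1]$ gives $b_3<5$.

\item \emph{The loads become $(5,4,3^4,1)$.} Send a 2.

If the result is $(6,5,3^4,1)$, send a 3. The arrangement
$[4,3,3,1]\ [3^3,2]\ 5\x[1]$ gives $b_3<5$. Together with $b_1<8$, this forces
$(6,5,4,3^4)$.

Otherwise the result is $(5,5,4,3^3,1)$, $(7,4,3^4,1)$ or $(5,4,3^5)$. Send a~4,
which must block a new bin. In the first position this contradicts $b_4<4$. In
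the other two, as $b_2<7$, it leads to $(7,5,4,3^4)$.

In both remaining positions, three bins are blocked and $b_7=3$. Send a 5. It
must join a blocked bin, so $b_1\geq9$. But
$[5]\ [3,2]\ 3\x[3,1,1]\ 2\x[4]$, with one 4 shrunk to a 3 if necessary, gives
$b_1<9$.\qedhere
\end{itemize}
\end{proof}

\section{Playing with 6 bins}\label{sec:six}

In this section $m=6$. We say that the loads are \emph{at least}
$(v_1,\dots,v_6)$ if the bins can be listed so that the $i$-th has load at least
$v_i$. Expressions such as ``the first bin'' refer to this list.

Two branches of the strategy reach the same position, so we treat it first.

\begin{property}\label{prop:end}
Suppose that the items sent are $1^3,2^5$ and the items of a list $E$, where
$E=(4,w)$ with $w\in\{2,3\}$, or $E=(2.5,\,2.5,\,2)$. Then the loads cannot be
at least $(6,4,2^4)$.
\end{property}

\begin{proof}
Suppose that they are, so that $b_6\geq2$. Send a 2 and then a 3. The following
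arrangements bound $b_1$:
\[
\begin{array}{l|l|l}
 & E=(4,w) & E=(2.5,\,2.5,\,2)\\ \hline
\text{after the 2: } b_1<8
 & [4]\ \ [w,1]\ \ 3\x[2,2]\ \ [1,1]
 & 2\x[2.5,1]\ \ 3\x[2,2]\ \ [2,1]\\
\text{after the 3: } b_1<9
 & [4]\ \ [w,1]\ \ 3\x[2,2]\ \ [3,1,1]
 & 2\x[2.5,2]\ \ 2\x[2,2]\ \ [2,1,1]\ \ [3,1]
\end{array}
\]
After the 2, the arrangement $[E,2,2]\ [2^4,1^3]$ also gives $b_3<4$. Hence this
item goes into the second bin, and the loads are at least $(6,6,2^4)$. After
the~3, the arrangement $[E,2,2]\ [3,2^4]\ 3\x[1]$ gives $b_3<5$. No placement of
the 3 satisfies both $b_1<9$ and $b_3<5$.
\end{proof}

\begin{property}\label{prop:six}
For $m=6$ and $g=11$, no algorithm is $15$-safe.
\end{property}

\begin{proof}
Send three items of size 1.

Suppose first that they go into different bins. Send five items of size 3. The
arrangement $5\x[3]\ [1^3]$ gives $b_1<7$, so each 3 enters an empty bin or
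blocks a new bin. The arrangement $[4,3,3,1]\ [3^3,1,1]$ shows that at most two
bins are blocked, even after one more item of size 4. Hence no bin is empty and
exactly two are blocked. Send the 4. It joins a blocked bin, whereas
$[4]\ 3\x[3,1]\ 2\x[3]$ gives $b_1<8$, a contradiction.

So exactly one load is odd. Send five items of size 2. Property~\ref{prop:one}
applies, thanks to $3\x[2,1]\ 2\x[2]$ and $[2^5,1]\ [4,1,1]$. Rounded down to
even numbers, the loads sum to 12, so they are $(2^6)$, $(4,2^4,0)$ or
$(6,2^3,0,0)$.

In the first two positions send $w=2$. In the third send $w=3$, which avoids the
first bin because $[3]\ 3\x[2,1]\ 2\x[2]$ gives $b_1<7$. The items are now
$1^3,2^5,w$, and one of the following three cases holds.

\medskip\noindent\textbf{Case 1: $w=2$ and the loads are at least $(4,2^5)$.}
Send $3,3,3$. The arrangement $3\x[3,1]\ 3\x[2,2]$ gives $b_1<8$, so they go
into different bins and $b_3\geq5$. But $[3,2^4]\ [3,3,2,2]\ 3\x[1]$ gives
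$b_3<5$.

\medskip\noindent\textbf{Case 2: the loads are at least $(6,2^4,0)$ or at least
$(6,5,2,2,0,0)$.}
Send a 4. Then
\[
\begin{array}{lcl}
{}[4,w,2,2]\ \ 3\x[2]\ \ [1,1]\ \ [1] &\text{gives}& b_2<6,\\
{}[4,w,2,2]\ \ [2^3,1^3] &\text{gives}& b_3<4.
\end{array}
\]
So the 4 goes into the first bin, or into the last bin of $(6,2^4,0)$.
Property~\ref{prop:end} excludes the latter. The first bin now has load at
least~10.

Send a 5. It does not fit in the first bin, and
$[5,4,2]\ [w]\ 3\x[2,1]\ [2]$ gives $b_2<7$. The loads therefore become at least
$(10,5,2^4)$ or at least $(10,5,5,2,2,0)$. Both are impossible, since,
respectively,
\[
\begin{array}{lcl}
{}[5]\ \ [4]\ \ [w,1]\ \ 2\x[2,2]\ \ [2,1,1] &\text{gives}& b_1<9,\\
{}[5,4,2]\ \ [w,2^4]\ \ 3\x[1] &\text{gives}& b_3<5.
\end{array}
\]

\medskip\noindent\textbf{Case 3: $w=2$ and the loads are at least
$(4,4,2^3,0)$.}
Send two items of size $2.5$. Then
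\[
\begin{array}{lcl}
{}[2.5,2.5,2^3]\ \ 3\x[2]\ \ [1,1]\ \ [1] &\text{gives}& b_2<6,\\
{}[2.5,2.5,2^3]\ \ [2^3,1^3] &\text{gives}& b_3<4.
\end{array}
\]
So either both items join the same blocked bin, or one joins a blocked bin and
the other goes into the last bin. Property~\ref{prop:end} excludes the latter,
and the loads are at least $(9,4,2^3,0)$.

Send a 6. It does not fit in the first bin, and
$[6,2.5,2.5]\ [2,2]\ 3\x[2,1]\ [2]$ gives $b_2<8$. The loads become at least
$(9,6,4,2^3)$.

Send a 2. Then
\[
\begin{array}{lcl}
{}[6,2.5,2.5]\ \ 3\x[2,2]\ \ [2,1,1]\ \ [1] &\text{gives}& b_2<8,\\
{}[6,2.5,2.5]\ \ [2^4,1^3]\ \ 3\x[2] &\text{gives}& b_3<6,\\
{}[6,2.5,2.5]\ \ [2^4,1^3]\ \ [2^3] &\text{gives}& b_4<4.
\end{array}
\]
Only the first bin can take this item, and the loads become at least
$(11,6,4,2^3)$.

Finally, send an item of size $4.5$. It does not fit in the first bin. It can be
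added to the offline bin $[2^3]$ above, so $b_4<4$ still holds. It therefore
goes into the second or third bin, and $b_2\geq8.5$. But
\[
[6,2,2,1]\ \ [4.5]\ \ 2\x[2.5,2]\ \ [2,2]\ \ [2,1,1]
\]
gives $b_2<8.5$.
\end{proof}

\section{Playing with many bins}\label{sec:many}

With many bins, no case analysis is needed. One fixed input has two
continuations, and a count shows that the algorithm cannot be ready for both.
Weighing bins against several continuations is a known method for lower bounds
in online bin packing; see Balogh et al.~\cite{BBDEL}.

\begin{property}\label{prop:many}
Let $g=5$ and $\lfloor m/4\rfloor>\lceil m/5\rceil$. Then no algorithm is
$7$-safe.
\end{property}

\begin{proof}
All items will be integers, so a $7$-safe algorithm keeps every load at most 6.

Send $m$ items of size 1. They could be followed by $m$ items of size 4, one of
which would enter each bin. Hence every load is 0, 1 or 2. Let $a$ be the number
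of empty bins. As the average load is 1, exactly $a$ bins have load~2. The items
could also be followed by $m-\lceil m/5\rceil$ items of size 5, each needing its
own bin of load at most 1. Hence $a\leq\lceil m/5\rceil$.

Let $q=\lfloor m/4\rfloor$ and send $2q$ items of size 2. Two continuations are
now possible.
\begin{itemize}
\item There may follow $m$ items of size 3. The bins
$2q\x[3,2]\ \ (m-2q)\x[3,1,1]$ have room for $2m-4q\geq m$ items of size 1.
\item There may follow $m-q$ items of size 4, with the arrangement
$q\x[2,2,1]\ \ (m-q)\x[4,1]$.
\end{itemize}
Consider a bin of the algorithm that has load $\ell$ and holds $n$ items of
size~2. Its \emph{weight} is
\[
n+\Big\lfloor\frac{6-\ell}{3}\Big\rfloor+\Big\lfloor\frac{6-\ell}{4}\Big\rfloor .
\]
The last two terms count the items of size 3, and of size 4, that the bin could
still take. Since the algorithm can pack either continuation, the weights sum to
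at least $2q+m+(m-q)=2m+q$.

On the other hand, the possible weights are as follows, where a dash marks a
load above 6.
\[
\begin{array}{c|cccc}
\text{items of size 1} & n=0 & n=1 & n=2 & n=3\\ \hline
0 & 3 & 3 & 2 & 3\\
1 & 2 & 2 & 2 & -\\
2 & 2 & 1 & 2 & -
\end{array}
\]
Only the $a$ bins of the first row can weigh more than 2, so the weights sum to
at most $2m+a$. Thus
$\lfloor m/4\rfloor=q\leq a\leq\lceil m/5\rceil$, a contradiction.
\end{proof}

\section{Results}\label{sec:results}

Properties~\ref{prop:seven} and~\ref{prop:six} prove two of the three cases of
the theorem of~\cite{LRCB}.

\begin{theorem}
For $m=6$ and $m=7$, we have $s^*(m)\geq 15/11$.
\end{theorem}

The next bound is, to our knowledge, new.

\begin{theorem}
For $m\in\{20,24,25,28,29,30\}$ and for every $m\geq32$, we have
$s^*(m)\geq7/5$.
\end{theorem}

\begin{proof}
The six listed values satisfy the hypothesis of Property~\ref{prop:many}. For
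$m\geq32$,
\[
\lfloor m/4\rfloor\geq\frac{m-3}{4}>\frac{m+4}{5}\geq\lceil m/5\rceil .\qedhere
\]
\end{proof}

\section{Conclusion and perspectives}

For 6 and 7 bins, the search behind the bound $15/11$ can be replaced by one
comparison and a few explicit arrangements. For $m\geq 60000$, our bound $7/5$
and the algorithm of~\cite{BLSSS} place $s^*(m)$ between $1.4$ and $1.495$.

We did not find a proof by hand for 8 bins. The argument of
Section~\ref{sec:seven} already fails in Case~1. With 8 bins it would need a
ninth item of size 2 to rule out an empty bin. The total size would then be 24,
more than two offline bins can hold, and the algorithm could block a third bin.
It also remains open whether $15/11$ is a lower bound for every $m\geq3$.

\end{document}
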